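\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Reg}{\mathcal{R}}
\DeclareMathOperator{\dist}{dist}

\title{The Minimax Regret of Server-Free Federated Learning\\ over Single-sided Trust Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In server-free federated learning, $n$ users learn online and send messages along the edges of a directed trust graph. Their losses have an adversarial component of size $G$ and a stochastic component of size $\sigma$. He et al.\ bounded the regret of Online Push-Sum in this model, but their bound is no smaller than the regret of users who never communicate. We determine the minimax regret up to a universal constant, for every directed graph, every horizon $T$ and all $G,\sigma$. The answer is a packing value of sets of observations in which each member can see at most $\sigma^2/G^2$ others. It is attained by a push-sum method with planned weights, and it has a closed form when trust is mutual. For smooth losses we also give a small modification of Online Push-Sum with regret $R\sqrt{2nT(nG^2+\sigma^2)}+O(1)$ as $T\to\infty$, against comparators of norm at most $R$, on every strongly connected graph. This leading term has optimal order and does not depend on the network.
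\end{abstract}

\section{Introduction}
He, Tan, Tang, Qiu and Liu \cite{he} introduced a model of federated learning in which there is no server and trust may be single-sided. Each user meets a stream of convex losses, whose mean gradients have norm at most $G$ and whose gradient noise has variance at most $\sigma^2$. Communication should help because it averages the noise. For Online Push-Sum (OPS) with step size $\gamma$, their main theorem is obtained by tuning the bound
\begin{equation}\label{eq:he}
\Reg_T\le \frac{nR^2}{2\gamma}+\gamma T\big(nC_1G^2+(1+nC_2)\sigma^2\big),
\qquad C_2=\frac{8q}{\delta_{\min}(1-q)},\quad C_1=4C_2+1 .
\end{equation}
Here $q=1-n^{-n}$, and $\delta_{\min}$ is a lower bound on the push-sum weights.

Two difficulties remain. First, online gradient descent without any communication already has regret $nR\sqrt{T(G^2+\sigma^2)}$, and \eqref{eq:he} never improves on this. Second, \eqref{eq:he} does not tell us how much of the dependence on the network is necessary. This raises the question: \emph{On a given trust graph, by how much can communication reduce the regret?}

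We answer it up to a constant factor. Our contributions are the following.
\begin{itemize}
\item Under the loss assumptions of \cite{he}, the minimax regret on every directed graph lies between $\frac13GR\Lambda$ and $24GR\Lambda$, for a combinatorial quantity $\Lambda$ defined in \eqref{eq:Lambda} (Theorem~\ref{thm:main}). The upper bound is attained by a new algorithm, Anchored Push-Sum (APS).
\item We evaluate $\Lambda$ on every mutual-trust graph, and find its worst case over directed graphs of given diameter (Theorem~\ref{thm:explicit}). When $\sigma^2=nG^2$, the worst connected mutual-trust graph has regret of order $n^{5/4}GR\sqrt T$. The worst strongly connected directed graph has regret of order $n^{3/2}GR\sqrt T$.
\item APS uses the global topology and relays models. Under the more restrictive communication rules of OPS we prove two further results (Theorem~\ref{thm:local}). The factor $1/(1-q)$ can be deleted from \eqref{eq:he} without changing the algorithm. For smooth losses, a reserve of mass at each node removes the network from the leading term altogether.
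\end{itemize}

\paragraph{Notation}
\begin{itemize}
\item $\dist(j,i)$ is the length of a shortest directed path from $j$ to $i$, and $B_i(r)=\{j:\dist(j,i)\le r\}$.
\item $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_F$ is the Frobenius norm, and $u_+=\max\{u,0\}$.
\end{itemize}

\section{Related Work}
The split of the losses into adversarial and stochastic components in decentralized learning is due to Zhao et al.\ \cite{zhao}. For smooth losses and a doubly stochastic matrix with spectral gap $1-q$, their regret has leading order $\sqrt{nT(nG^2+\sigma^2)/(1-q)}$ when $R$ is constant. He et al.\ \cite{he} allowed directed graphs and dropped smoothness. Patel et al.\ \cite{patel} study the same sum of local losses under intermittent all-to-all communication. They show that collaboration does not help against an adversary when gradients are exact, and that it can help with bandit feedback. Another line of work charges each user with the losses of all users. For that regret on undirected graphs, the worst-case rate is $n(1-q)^{-1/4}\sqrt T$ up to logarithms \cite{wan}, and this has been extended to compressed messages \cite{yang}. Those bounds do not separate $G$ from $\sigma$, and the lower bounds concern particular graphs.

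Push-sum was introduced in \cite{kempe} and applied to optimization in \cite{tsianos,nedic}. Lin and Liu \cite{lin} analyze it with a quadratic potential weighted by the push-sum masses, and we use potentials of this kind. In stochastic optimization of a fixed objective, it is known that smoothness moves the effect of delays or of the network into lower-order terms \cite{agarwal,lian}. Theorem~\ref{thm:local}(b) obtains this when the mean losses are adversarial. Also for a fixed objective, Woodworth et al.\ \cite{woodworth} describe parallel algorithms by a dependency graph, and Tyurin and Richt\'arik \cite{tyurin} balance distance against sample size in a way similar to our radius $\tau_i$.

The work closest to our main theorem is that of Gatmiry and Schneider \cite{gatmiry}, on prediction with experts when each round sees a prescribed set of other rounds. For transitive visibility they determine the two-expert regret up to a constant, using fractional covers by chains, convex duality and level sets of a dual solution. Their upper bound is not tight without transitivity \cite{li}. When $\sigma=0$, our $\Lambda$ is their independent set program, and our proof follows their primal--dual outline. In that case, however, $\Lambda=n\sqrt T$ on every trust graph, so the whole effect of the network comes from the noise. The new ingredients needed for noise are the anchored averaging in Theorem~\ref{thm:plan} and the rounding in Lemma~\ref{lem:thin}. In the lower bound we hide information behind a Bernoulli variable, as in \cite{arjevani}.

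\section{Problem Setting}
Let $\mathcal G$ be a directed graph on $[n]$. In round $t\in[T]$, node $i$ plays a model in $\mathbb R^d$, observes its loss, and then sends messages to its out-neighbors. We call $e=(i,t)$ an \emph{event} and put $V=[n]\times[T]$. The model played at $e$ is $x_e=x_t^{(i)}$, and the loss is $f_e(\cdot;\xi_e)$. As in \cite{he}, the functions $f_e$ and the laws of the $\xi_e$ are arbitrary but fixed in advance, and the $\xi_e$ are independent. The regret is
\[
\Reg_T=\sup_{\|x^*\|\le R}\ \E\sum_{e\in V}\big(f_e(x_e;\xi_e)-f_e(x^*;\xi_e)\big).
\]
Thus $R$ bounds the distance from the initial model $0$ to the comparator, which is its role in the proof of \eqref{eq:he}.

Information crosses one edge per round. We therefore write
\[
(j,s)\prec(i,t)\quad\Longleftrightarrow\quad s<t\ \text{ and }\ \dist(j,i)\le t-s ,
\]
and call $(j,s)$ a \emph{predecessor} of $(i,t)$. By the triangle inequality, $\prec$ is a strict partial order. An \emph{algorithm} chooses each $x_e$ as a function of the realized losses $\{f_c(\cdot;\xi_c):c\prec e\}$ and of a shared random seed. Our lower bounds hold for this entire class. Our own algorithms are deterministic and use one subgradient per event.

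\begin{assumption}\label{as}
Each $f_e(\cdot;\xi)$ is convex, with a measurable subgradient $\nabla f_e(\cdot;\xi)$. Put $F_e(x)=\E f_e(x;\xi_e)$ and $\nabla F_e(x)=\E\nabla f_e(x;\xi_e)$. There are $G>0$ and $\sigma\ge0$ such that, for all $e$ and $x$,
\[
\|\nabla F_e(x)\|\le G,\qquad \E\|\nabla f_e(x;\xi_e)-\nabla F_e(x)\|^2\le\sigma^2 .
\]
\end{assumption}

Throughout the paper,
\[
k=1+\lfloor\sigma^2/G^2\rfloor,\qquad\text{so that}\qquad (k-1)G^2\le\sigma^2\le kG^2 .
\]
Averaging $k$ gradients brings the noise down to the size of the adversarial component.

\section{Anchored Push-Sum Algorithm}
We first construct the weights, then describe the algorithm, and then state the regret bounds.

\subsection{Construction of the Weights}
As in push-sum, every model carries a mass. An event $e$ collects mass from three sources:
\begin{itemize}
\item fresh mass $\phi_e$, placed at the origin;
\item mass $\pi_{ae}$, placed at the model that was \emph{played} at a predecessor $a$, called an \emph{anchor};
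\item mass $\rho_{abe}$, placed at the \emph{updated} model of a predecessor $b$ that the anchor $a$ has not seen.
\end{itemize}
In the last item $b$ ranges over $N(a,e)=\{b:b\prec e,\ b\not\prec a\}$, a set that contains $a$ itself. The total mass at $e$ is
\[
m_e=\phi_e+\sum_{a\prec e}\Big(\pi_{ae}+\sum_{b\in N(a,e)}\rho_{abe}\Big).
\]
A part $w_e$ of this mass receives the gradient step. A \emph{plan} is a choice of $w>0$ and $\phi,\pi,\rho\ge0$ such that, for all admissible indices,
\begin{equation}\label{eq:plan}
\text{(P1)}\ \ \rho_{abe}\le\frac{\pi_{ae}}k,\qquad
\text{(P2)}\ \ \sum_{a,e}\rho_{abe}\le w_b,\qquad
\text{(P3)}\ \ w_a+\sum_{e\succ a}\pi_{ae}\le m_a .
\end{equation}
Condition (P1) dilutes each noisy update. Conditions (P2) and (P3) say that no event gives away more mass than it has. The \emph{cost} of a plan is
\[
\frac{R^2}2\sum_e\phi_e+G^2\sum_e\frac1{w_e}.
\]
Minimizing the cost is a convex program with $O(n^3T^3)$ variables and linear constraints. It does not involve the losses, so it can be solved before the first round.

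\subsection{Algorithm Description}
\begin{algorithm}[h]
\caption{Anchored Push-Sum (APS)}
\begin{algorithmic}[1]
\Require A plan $(w,\phi,\pi,\rho)$.
\For{$t=1,\dots,T$ and every node $i$, with $e=(i,t)$,}
\State Sum: play $x_e=\dfrac1{m_e}\displaystyle\sum_{a\prec e}\Big(\pi_{ae}x_a+\sum_{b\in N(a,e)}\rho_{abe}\hat x_b\Big)$.
\State Local update: $\hat x_e=x_e-\nabla f_e(x_e;\xi_e)/w_e$.
\State Push: send $(x_e,\hat x_e)$, and every pair first received in round $t-1$, to all out-neighbors.
\EndFor
\end{algorithmic}
\end{algorithm}

The pair created at $(j,s)$ reaches a node $i\ne j$ at the end of round $s+\dist(j,i)-1$. Hence every vector in the sum step is available when it is needed.

\subsection{Regret Analysis}
Call $A\subseteq V$ \emph{thin} if every $e\in A$ has fewer than $k$ predecessors in $A$. Define
\begin{equation}\label{eq:Lambda}
\Lambda=\max_{\nu}\ \sum_{e\in V}\sqrt{\PP_{A\sim\nu}(e\in A)},
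\end{equation}
where $\nu$ ranges over the probability distributions on thin sets. All proofs are in the appendix.

\begin{theorem}\label{thm:main}
Let $\mathcal G$ be any directed graph, and let $T\ge1$, $G,R>0$ and $\sigma\ge0$.
\begin{enumerate}
\item[(a)] Under Assumption~\ref{as}, in every dimension, APS with a plan of minimum cost has $\Reg_T\le24\,GR\Lambda$.
\item[(b)] If $d\ge nT+1$, then for every algorithm there are losses satisfying Assumption~\ref{as} with $\Reg_T\ge\frac13GR\Lambda$.
\end{enumerate}
\end{theorem}

So $GR\Lambda$ is the order of the best dimension-free regret bound, which we call the minimax regret. The proof uses only that $\prec$ is a finite partial order. It therefore also covers time-varying graphs, delays and partial participation, provided that the schedule is known. If the models must lie in the ball of radius $R$, it suffices to project $x_e$ onto that ball in the sum step.

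To make $\Lambda$ explicit, let
\[
\tau_i=\min\{r\in\mathbb Z_{\ge1}: r\,|B_i(r)|\ge k\}.
\]
Up to a constant factor, this is the time that node $i$ needs to collect $k$ new samples.

\begin{theorem}\label{thm:explicit}
Let $T\ge k$.
\begin{enumerate}
\item[(a)] If every edge of $\mathcal G$ is mutual, then
\[
\sqrt{T/2}\,\sum_{i=1}^n\sqrt{\tau_i}\ \le\ \Lambda\ \le\ 6\sqrt T\,\sum_{i=1}^n\sqrt{\tau_i}.
\]
The lower bound holds for every directed graph.
\item[(b)] If $\mathcal G$ is strongly connected with diameter $D\ge1$, then $\Lambda\le\sqrt{nT\min\{k+nD,\,nk\}}$. Hence APS has
\[
\Reg_T=O\Big(R\sqrt T\,\min\big\{nG\sqrt D+\sqrt n\,\sigma,\ n(G+\sigma)\big\}\Big).
\]
For every $2\le D\le n/2$, there is a graph of diameter $D$ on which $\Lambda$ is at least a quarter of the stated upper bound.
\end{enumerate}
\end{theorem}

\subsection{Using Local Information Only}
APS needs the graph in order to compute its plan, and it sends up to $n$ pairs of models over an edge in one round. We make no privacy claim for it. OPS sends only one vector and one scalar, and node $i$ needs only its own row of a row stochastic matrix $W$ supported on $\mathcal G$ (self-loops are allowed). We now keep these rules.

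Let every node hold back a \emph{reserve} of mass $\beta\in\{0,1\}$. Starting from $x_1^{(i)}=0$ and $\omega_1^{(i)}=1$, set
\begin{equation}\label{eq:rps}
\begin{gathered}
\hat x_t^{(i)}=x_t^{(i)}-\frac{\gamma\nabla f_{i,t}(x_t^{(i)};\xi_{i,t})}{\beta+\omega_t^{(i)}},\qquad
\omega_{t+1}^{(j)}=\sum_iW_{ij}\omega_t^{(i)},\\
x_{t+1}^{(j)}=\frac{\beta\hat x_t^{(j)}+\sum_iW_{ij}\omega_t^{(i)}\hat x_t^{(i)}}{\beta+\omega_{t+1}^{(j)}} .
\end{gathered}
\end{equation}
For $\beta=0$ this is exactly OPS. We call the case $\beta=1$ Reserve Push-Sum (RPS).

\begin{theorem}\label{thm:local}
Suppose that Assumption~\ref{as} holds and that the support of $W$ is strongly connected. Then $\delta=\inf_{i,t}\omega_t^{(i)}$ is positive, and the following hold.
\begin{enumerate}
\item[(a)] For every $\gamma>0$, OPS has
\[
\Reg_T\le\frac{nR^2}{2\gamma}+\frac{\gamma T}{2\delta}\big(nG^2+\|W\|_F^2\,\sigma^2\big).
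\]
\item[(b)] If every $\nabla F_e$ is $L$-Lipschitz, then RPS with $\gamma=R\sqrt{2n/(T(nG^2+\sigma^2))}$ has
\[
\Reg_T\le R\sqrt{2nT(nG^2+\sigma^2)}+K_WLR^2,
\]
where $K_W$ depends only on $W$.
\item[(c)] For every $L>0$ and all sufficiently large $T$, every algorithm has $\Reg_T=\Omega\big(R\sqrt{nT(nG^2+\sigma^2)}\big)$ on some losses as in (b). The implied constant is universal.
\end{enumerate}
\end{theorem}

Part (c) combines two standard arguments and is included for completeness. Our bound on $K_W$ can be superexponential in $n$, so (b) is a statement about long horizons.

\section{Examples}
\subsection{Comparison with Earlier Bounds}
Since $\delta\ge\delta_{\min}$ and $\|W\|_F^2\le n$, Theorem~\ref{thm:local}(a) improves the coefficients of both $G^2$ and $\sigma^2$ in \eqref{eq:he} by a factor of at least $1/(1-q)$ when $n\ge2$. Theorem~\ref{thm:local}(b) removes double stochasticity from the result of \cite{zhao}, and it removes the factor $(1-q)^{-1/2}$ from the leading term. On a ring with the usual weights, that factor has order $n$.

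\subsection{Different Network Topologies}
Theorem~\ref{thm:explicit} gives the following orders for the minimax regret divided by $R\sqrt T$, when $T\ge k$ and smoothness is not assumed.
\begin{center}
\begin{tabular}{lll}
\toprule
Network & General $\sigma$ & $\sigma^2=nG^2$\\
\midrule
Complete graph & $nG+\sqrt n\,\sigma$ & $nG$\\
Square torus & $nG+nG^{2/3}\sigma^{1/3}+\sqrt n\,\sigma$ & $n^{7/6}G$\\
Ring & $nG+n\sqrt{G\sigma}+\sqrt n\,\sigma$ & $n^{5/4}G$\\
Worst strongly connected graph & $\min\{n^{3/2}G+\sqrt n\,\sigma,\ n(G+\sigma)\}$ & $n^{3/2}G$\\
No edges & $n(G+\sigma)$ & $n^{3/2}G$\\
\bottomrule
\end{tabular}
\end{center}
Every connected mutual-trust graph has $|B_i(r)|\ge\min\{r+1,n\}$, so the ring is the worst such graph up to a constant. Strongly connected directed graphs satisfy the same inequality, yet they can be polynomially worse. Hence the formula in Theorem~\ref{thm:explicit}(a) does not extend to single-sided trust. The ring also shows that smoothness cannot be dropped from Theorem~\ref{thm:local}(b).

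\section{Conclusions}
The minimax regret over an arbitrary trust graph is $\Theta(GR\Lambda)$. For smooth losses on a strongly connected graph, the network affects only an additive term, and a local push-sum rule attains the optimal leading order. We do not know whether $O(GR\Lambda)$ can be attained with one vector per edge and no knowledge of the graph, or whether nonsmooth losses in a fixed dimension allow a smaller regret.

\newpage
\appendix
\begin{center}\LARGE Appendix\end{center}

\paragraph{Notations:}
\begin{itemize}
\item $\mu_e=\nabla F_e(x_e)$ and $\zeta_e=\nabla f_e(x_e;\xi_e)-\mu_e$. For $e=(i,t)$ we also write $\mu_t^{(i)}$ and $\zeta_t^{(i)}$.
\item For $A\subseteq V$, we put $A_i=\{t:(i,t)\in A\}$. For weights $v$, we put $v(A)=\sum_{e\in A}v_e$.
\end{itemize}
In the upper bounds we fix $x^*$ with $\|x^*\|\le R$. Since $f_e$ is convex and $x_e$ is independent of $\xi_e$, the regret against $x^*$ is at most $\sum_e\E\langle\mu_e,x_e-x^*\rangle$. It is this sum that we bound.

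\section{Proof of Theorem~\ref{thm:main}}
\subsection{The upper bound}
The upper bound rests on the following theorem.

\begin{theorem}\label{thm:plan}
Under Assumption~\ref{as}, the regret of APS with any plan is at most the cost of that plan.
\end{theorem}

\begin{proof}
By induction and transitivity, $x_e$ is a function of $\{\xi_c:c\prec e\}$. Consequently $\zeta_b$ has conditional mean zero given $\{\xi_c:c\ne b\}$, and $\E\|\zeta_b\|^2\le\sigma^2$. This gives
\begin{equation}\label{eq:orth}
\E\langle\zeta_b,x_a-x^*\rangle=0\ \text{ if }b\not\prec a,
\qquad
\E\langle\zeta_b,\zeta_{b'}\rangle=0\ \text{ if }b\ne b' .
\end{equation}
For the first identity, $x_a$ does not depend on $\xi_b$. For the second, we may assume $b\not\prec b'$ by symmetry, and then $\zeta_{b'}$ does not depend on $\xi_b$.

Put $y_b=x_b-\mu_b/w_b$, so that $\hat x_b=y_b-\zeta_b/w_b$. Put also $U_e=\E\|x_e-x^*\|^2$ and $Y_e=\E\|y_e-x^*\|^2$. If $\pi_{ae}=0$, then all $\rho_{abe}$ vanish by (P1), and we omit the pair $(a,e)$. For the other pairs we move the noise from the updated models to their anchor:
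\[
m_ex_e=\phi_e\cdot0+\sum_a\pi_{ae}(x_a-Z_{ae})+\sum_{a,b}\rho_{abe}\,y_b,
\qquad
Z_{ae}=\frac1{\pi_{ae}}\sum_{b\in N(a,e)}\frac{\rho_{abe}}{w_b}\,\zeta_b .
\]
By \eqref{eq:orth}, (P1) and $\sigma^2\le kG^2$,
\[
\pi_{ae}\,\E\|x_a-Z_{ae}-x^*\|^2
\le\pi_{ae}U_a+\sum_b\frac{\rho_{abe}^2\sigma^2}{\pi_{ae}w_b^2}
\le\pi_{ae}U_a+\sum_b\rho_{abe}\frac{G^2}{w_b^2}.
\]
The coefficients in the expression for $m_ex_e$ sum to $m_e$. Convexity of $\|\cdot-x^*\|^2$ therefore gives
\[
m_eU_e\le\phi_eR^2+\sum_a\pi_{ae}U_a+\sum_{a,b}\rho_{abe}\Big(Y_b+\frac{G^2}{w_b^2}\Big).
\]
(Projecting $x_e$ onto the ball could only decrease the left side.) Summing over $e$ and using (P2) and (P3), we obtain
\[
\sum_ew_eU_e\le R^2\sum_e\phi_e+\sum_e\Big(w_eY_e+\frac{G^2}{w_e}\Big).
\]
Finally, $w_eY_e\le w_eU_e-2\E\langle\mu_e,x_e-x^*\rangle+G^2/w_e$. The terms $w_eU_e$ cancel, and
\[
2\sum_e\E\langle\mu_e,x_e-x^*\rangle\le R^2\sum_e\phi_e+2G^2\sum_e\frac1{w_e}. \qedhere
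\]
\end{proof}

It remains to find a cheap plan, which we do in three lemmas. Let $\mathcal L$ be the set of vectors $\ell=\theta-\lambda\in\mathbb R^V$ such that $0\le\lambda_e\le\theta_e\le1$ for all $e$ and
\begin{equation}\label{eq:dual}
\frac1k\sum_{b\in N(a,e)}(\theta_e-\lambda_b)_+\le\theta_a-\theta_e\qquad\text{for all }a\prec e .
\end{equation}
The set $\mathcal L$ is compact and convex. Put $H=\max_{\ell\in\mathcal L}\sum_e\sqrt{\ell_e}$.

\begin{lemma}\label{lem:dual}
The maximum defining $H$ is attained at a vector with positive entries. There is a plan of cost at most $\sqrt2\,GRH$.
\end{lemma}

\begin{proof}
Fix $w>0$, and let $M(w)$ be the minimum of $\sum_e\phi_e$ subject to \eqref{eq:plan}. This linear program is bounded below, and it is feasible: take $\phi=w$ and $\pi=\rho=0$. With multipliers $\lambda\ge0$ for (P2) and $\theta\ge0$ for (P3), its Lagrangian is
\[
\sum_ew_e(\theta_e-\lambda_e)+\sum_e\phi_e(1-\theta_e)
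+\sum_{a\prec e}\Big[\pi_{ae}(\theta_a-\theta_e)-\sum_{b\in N(a,e)}\rho_{abe}(\theta_e-\lambda_b)\Big].
\]
Take the infimum over $\phi,\pi\ge0$ and $0\le\rho_{abe}\le\pi_{ae}/k$. It equals $\sum_ew_e(\theta_e-\lambda_e)$ if $\theta\le1$ and \eqref{eq:dual} holds, and it is $-\infty$ otherwise.

Condition \eqref{eq:dual} implies that $\theta_e\le\theta_b$ whenever $b\prec e$. Replacing each $\lambda_b$ by $\min\{\lambda_b,\theta_b\}$ therefore leaves \eqref{eq:dual} unchanged, and it does not decrease the objective. By linear programming duality,
\[
M(w)=\max_{\ell\in\mathcal L}\sum_ew_e\ell_e .
\]

List $V$ in an order that extends $\prec$. Give the $j$-th event the values $\theta=1-(j-1)/|V|$ and $\lambda=1-j/|V|$. The left side of \eqref{eq:dual} is then zero, so $\mathcal L$ contains a positive vector. Since the square root has infinite slope at zero, a maximizer $\ell^*$ of $\sum_e\sqrt{\ell_e}$ is positive too. First-order optimality gives
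\[
\sum_e\frac{\ell_e}{\sqrt{\ell_e^*}}\le H\qquad\text{for all }\ell\in\mathcal L .
\]
Choose $w_e=\sqrt2\,G/(R\sqrt{\ell_e^*})$. Then $\frac{R^2}2M(w)\le GRH/\sqrt2$ and $G^2\sum_e1/w_e=GRH/\sqrt2$.
\end{proof}

The level sets of a dual solution need not be thin, since an event may have many predecessors at each of many scales of $\ell$. The next lemma repairs this at the cost of a constant factor.

\begin{lemma}\label{lem:thin}
Let $A\subseteq V$, and let $\ell_e>0$ and $v_e=\ell_e^{-1/2}$ for $e\in A$. Suppose that
\begin{equation}\label{eq:star}
\sum_{b\in A\cap N(a,e)}\ell_b\le k\ell_a\qquad\text{for all }a,e\in A\text{ with }a\prec e .
\end{equation}
Then there is $A'\subseteq A$ with $v(A')\ge v(A)/2$ that is a disjoint union of $34$ thin sets, some possibly empty.
\end{lemma}

\begin{proof}
\emph{Step 1: discarding events with many successors.} Fix $e\in A$ and an integer $j\ge0$, and let
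\[
P_j=\{b\in A:b\prec e,\ 4^j\ell_e\le\ell_b<4^{j+1}\ell_e\}.
\]
If $P_j$ is nonempty, let $a$ be a $\prec$-minimal element of it. Then $P_j\subseteq N(a,e)$, so \eqref{eq:star} gives $|P_j|\le4k$. Each $b\in P_j$ has $v_b\le2^{-j}v_e$. Hence $\sum_jv(P_j)\le8kv_e$.

For $b\in A$, let $h(b)=|\{e\in A:b\prec e,\ \ell_e\le\ell_b\}|$. Summing the last inequality over $e$ gives
\[
\sum_{b\in A}v_bh(b)\le8k\,v(A).
\]
By Markov's inequality, $A'=\{b\in A:h(b)\le16k\}$ satisfies $v(A')\ge v(A)/2$.

\emph{Step 2: the remaining events have few predecessors.} Fix $e\in A'$ and let $P=\{b\in A':b\prec e\}$. At least $|P|(|P|+1)/2$ ordered pairs $(a,b)\in P\times P$ have $\ell_a\le\ell_b$. We bound their number from above.
\begin{itemize}
\item For each $a$, at most $k$ of these pairs have $b\not\prec a$, by \eqref{eq:star}.
\item For each $b$, at most $h(b)\le16k$ of these pairs have $b\prec a$.
\end{itemize}
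Thus $|P|(|P|+1)/2\le17k|P|$, and so $|P|<34k$.

\emph{Step 3: layering.} Let $p(e)$ be the number of predecessors of $e$ in $A'$. Split $A'$ into the layers $\{e\in A':jk\le p(e)<(j+1)k\}$ for $j=0,\dots,33$. Let $Q$ be the set of predecessors of $e$ in its own layer. If $Q$ is nonempty, let $a$ be minimal in $Q$. By transitivity, every predecessor of $a$ precedes $e$, and by minimality none lies in $Q$. Hence $|Q|\le p(e)-p(a)<k$. So every layer is thin.
\end{proof}

\begin{lemma}\label{lem:round}
$H\le4\sqrt{17}\,\Lambda$.
\end{lemma}

\begin{proof}
Let $\ell=\theta-\lambda$ be a positive maximizer, and put $v_e=\ell_e^{-1/2}$. Draw $u$ uniformly from $[0,1]$ and set
\[
A(u)=\{e:\theta_e-\ell_e/2\le u\le\theta_e\}.
\]
Then $\PP(e\in A(u))=\ell_e/2$, so $\E\,v(A(u))=H/2$. For $a,b,e\in A(u)$ we have
\[
\theta_e-\lambda_b\ge u-\lambda_b\ge\ell_b/2,\qquad \theta_a-\theta_e\le\theta_a-u\le\ell_a/2 .
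\]
Hence \eqref{eq:dual} implies \eqref{eq:star} for $A(u)$.

Let $A'(u)$ be the set given by Lemma~\ref{lem:thin}, and put $p_e=\PP(e\in A'(u))$. Since $p_e\le\ell_e/2$, we have $\sqrt{p_e}\ge\sqrt2\,v_ep_e$. Choose one of the $34$ thin parts of $A'(u)$ uniformly at random. The resulting random thin set contains $e$ with probability $p_e/34$. Therefore
\[
\Lambda\ge\sum_e\sqrt{\frac{p_e}{34}}\ge\frac1{\sqrt{17}}\sum_ev_ep_e=\frac{\E\,v(A'(u))}{\sqrt{17}}\ge\frac H{4\sqrt{17}}. \qedhere
\]
\end{proof}

Theorem~\ref{thm:plan} and Lemmas~\ref{lem:dual} and~\ref{lem:round} give $\Reg_T\le4\sqrt{34}\,GR\Lambda\le24\,GR\Lambda$. This proves Theorem~\ref{thm:main}(a).

\subsection{The lower bound}
Let $\nu$ attain \eqref{eq:Lambda}, and put $p_e=\PP_{A\sim\nu}(e\in A)$. By Carath\'eodory's theorem, we may assume that $\nu$ is supported on at most $nT+1$ sets. Assign one coordinate $x[A]$ to each of them. Draw independent uniform signs $\varepsilon_A$, and let $x^*[A]=R\sqrt{\nu(A)}\,\varepsilon_A$, with all other coordinates zero. Then $\|x^*\|=R$.

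Let the $\xi_e$ be independent Bernoulli variables with mean $1/k$. Define
\[
F_e(x)=\frac G{\sqrt{p_e}}\sum_{A\ni e}\sqrt{\nu(A)}\,\big|x[A]-x^*[A]\big|,
\qquad f_e(x;\xi_e)=k\,\xi_eF_e(x),
\]
with $F_e=0$ if $p_e=0$. Every subgradient of $F_e$ has squared norm at most $(G^2/p_e)\sum_{A\ni e}\nu(A)=G^2$. The variance of $k\xi_e\nabla F_e(x)$ is at most $(k-1)G^2\le\sigma^2$. So Assumption~\ref{as} holds for every choice of signs, and $x^*$ has zero loss.

Fix $A$ in the support of $\nu$ and $e\in A$. Since $A$ is thin, the probability that $\xi_c=0$ for all predecessors $c$ of $e$ in $A$ is at least $(1-1/k)^{k-1}>1/3$. (For $k=1$ it equals $1$.) Condition on the seed, on all signs other than $\varepsilon_A$, and on any value of $\xi$ with this property. Losses outside $A$ do not involve $\varepsilon_A$, and the losses in $A$ that are visible to $e$ vanish. Hence $x_e$ does not depend on $\varepsilon_A$, and the conditional mean of $|x_e[A]-x^*[A]|$ is at least $R\sqrt{\nu(A)}$.

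Since $\xi_e$ is independent of $x_e$ and of the signs, it follows that
\[
\E f_e(x_e;\xi_e)=\E F_e(x_e)\ge\frac{GR}{3\sqrt{p_e}}\sum_{A\ni e}\nu(A)=\frac{GR}3\sqrt{p_e}.
\]
Summing over $e$ shows that some fixed choice of signs gives $\Reg_T\ge GR\Lambda/3$. This proves Theorem~\ref{thm:main}(b). \qed

\section{Proof of Theorem~\ref{thm:explicit}}
\begin{lemma}\label{lem:count}
\begin{enumerate}
\item[(i)] Every thin set $A$ satisfies $\Lambda\ge\sqrt{T/2}\,\sum_i\sqrt{|A_i|}$.
\item[(ii)] If $A$ is drawn from an optimal $\nu$, then $\Lambda\le\sqrt T\sum_i\sqrt{\E|A_i|}$.
\item[(iii)] Let $\Delta\ge1$ be an integer, and let $S\subseteq[n]$ satisfy $\dist(j,i)\le\Delta$ for all $i,j\in S$. Then every thin set $A$ satisfies $\sum_{i\in S}|A_i|\le k+|S|\Delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Shift $A$ in time by a uniform element of $\{1-T,\dots,T-1\}$, and intersect it with $V$. The result is thin, and it contains each $(i,t)\in V$ with probability $|A_i|/(2T-1)$.

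(ii) Apply the Cauchy--Schwarz inequality to the sum over $t$ in \eqref{eq:Lambda}.

(iii) Let $(i,t)$ be a latest event of $A\cap(S\times[T])$. The events of this set at times up to $t-\Delta$ all precede $(i,t)$, so there are fewer than $k$ of them. There are at most $|S|\Delta$ others.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:explicit}(a)]
We have $\tau_i\le k\le T$. If $t\le\tau_i$, then $(i,t)$ has at most $(t-1)|B_i(t-1)|<k$ predecessors in $V$. So $\{(i,t):t\le\tau_i\}$ is thin. Lemma~\ref{lem:count}(i) now gives the lower bound, on any directed graph.

For the upper bound, $\dist$ is symmetric, and we use a greedy clustering in the style of \cite{mettu}. Scan the nodes in nondecreasing order of $\tau_i$. If some earlier center is within distance $2\tau_i$ of $i$, let $c(i)$ be one such center. Otherwise make $i$ a center and put $c(i)=i$. In both cases $\tau_{c(i)}\le\tau_i$ and $\dist(i,c(i))\le2\tau_i$.

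The balls $B_c(\tau_c)$ around the centers are disjoint, because a center $c$ is at distance more than $2\tau_c\ge\tau_c+\tau_{c'}$ from every earlier center $c'$. Moreover, every $i\in B_c(\tau_c)$ has $\tau_i>\tau_c/2$. Otherwise $c(i)$ would be a center earlier than $c$ and within distance $\tau_c+2\tau_i\le2\tau_c$ of it. Since $k\le\tau_c|B_c(\tau_c)|$, these two facts give
\begin{equation}\label{eq:centers}
\sum_{c}\frac k{\sqrt{\tau_c}}\le\sum_c|B_c(\tau_c)|\sqrt{\tau_c}\le\sqrt2\sum_i\sqrt{\tau_i}.
\end{equation}

For a center $c$ and an integer $j\ge0$, put $r=4^j\tau_c$ and $S=\{i:c(i)=c,\ r\le\tau_i<4r\}$. These sets partition $[n]$, and distances between nodes of $S$ are at most $16r$. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:count}(iii), any random thin set satisfies
\[
\sum_{i\in S}\sqrt{\E|A_i|}\le\sqrt{|S|(k+16r|S|)}\le\sqrt{k|S|}+4|S|\sqrt r\le\frac k{2\sqrt r}+\frac92|S|\sqrt r .
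\]
Sum over $j$ and $c$, and use \eqref{eq:centers}. This gives $\sum_i\sqrt{\E|A_i|}\le(\sqrt2+\frac92)\sum_i\sqrt{\tau_i}$. Lemma~\ref{lem:count}(ii) completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:explicit}(b)]
The events at one node form a chain, so a thin set has $|A_i|\le k$ and $|A|\le nk$. Lemma~\ref{lem:count}(iii) also gives $|A|\le k+nD$. By Lemma~\ref{lem:count}(ii) and the Cauchy--Schwarz inequality, $\Lambda\le\sqrt{nT\,\E|A|}$. This proves the upper bound.

For tightness, take a directed cycle of length $D$ and replace one vertex by a set $S$ of $n-D+1\ge n/2$ copies, with no edges between copies. Distinct copies are at distance $D$, and this is the diameter. In $S\times[\min\{D,k\}]$, only events at the same node are comparable, so this set is thin. Lemma~\ref{lem:count}(i) gives $\Lambda^2\ge n^2T\min\{D,k\}/8$. Since $\tau_i\ge k/n$, the lower bound in (a) gives $\Lambda^2\ge nTk/2$. Averaging the two bounds,
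\[
\Lambda^2\ge\frac{nT}{16}\big(k+n\min\{D,k\}\big)\ge\frac{nT}{16}\min\{k+nD,\,nk\}. \qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:local}}
Since $W$ is irreducible, there is a positive vector $\psi$ with $W^\top\psi=\psi$ and $\max_i\psi_i=1$. By induction, $\omega_t\ge\psi$ entrywise. Hence $0<\delta\le1$.

Put $m_t^{(i)}=\beta+\omega_t^{(i)}$, so that $\sum_im_t^{(i)}=(1+\beta)n$. Define
\[
Q_t(j,i)=\frac{\beta\mathbf 1_{i=j}+W_{ij}\omega_t^{(i)}}{m_{t+1}^{(j)}} .
\]
Then $x_{t+1}^{(j)}=\sum_iQ_t(j,i)\hat x_t^{(i)}$. The matrix $Q_t$ is row stochastic, and $\sum_jm_{t+1}^{(j)}Q_t(j,i)=m_t^{(i)}$. By Jensen's inequality, any vectors $u^{(1)},\dots,u^{(n)}$ therefore satisfy
\begin{multline}\label{eq:jensen}
\sum_jm_{t+1}^{(j)}\Big\|\sum_iQ_t(j,i)\Big(u^{(i)}-\frac{\gamma\mu_t^{(i)}}{m_t^{(i)}}\Big)-x^*\Big\|^2\\
\le\sum_im_t^{(i)}\|u^{(i)}-x^*\|^2-2\gamma\sum_i\langle\mu_t^{(i)},u^{(i)}-x^*\rangle+\frac{\gamma^2nG^2}{\beta+\delta}.
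\end{multline}
Conditionally on the rounds before $t$, the vectors $\zeta_t^{(1)},\dots,\zeta_t^{(n)}$ are independent and centered.

\begin{proof}[Proof of (a)]
For $\beta=0$, the noise of round $t$ contributes $-\gamma\sum_iW_{ij}\zeta_t^{(i)}/\omega_{t+1}^{(j)}$ to $x_{t+1}^{(j)}$. Let $\Psi_t=\E\sum_i\omega_t^{(i)}\|x_t^{(i)}-x^*\|^2$. Applying \eqref{eq:jensen} with $u=x_t$ and adding the variance of this contribution gives
\[
\Psi_{t+1}\le\Psi_t-2\gamma\sum_i\E\langle\mu_t^{(i)},x_t^{(i)}-x^*\rangle+\frac{\gamma^2}\delta\big(nG^2+\|W\|_F^2\sigma^2\big).
\]
Sum over $t$ and use $\Psi_1\le nR^2$.
\end{proof}

\begin{proof}[Proof of (b)]
Now $\beta=1$, and $1\le m_t^{(i)}\le n+1$.

\emph{Step 1: mixing.} Let $W_{\min}$ be the least positive entry of $W$, and put $\eta=\delta W_{\min}/(n+1)$. Then $Q_t(j,i)\ge\eta$ whenever $i=j$ or $W_{ij}>0$. Hence every product of $n$ consecutive matrices $Q_t$ has all entries at least $\eta^n$. Such a product multiplies the oscillation (maximum minus minimum) of a vector by at most $1-\eta^n$.

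For $s<t$, write $Q_{t:s}=Q_{t-1}\cdots Q_s$. Each column of $Q_{t:s}$ thus has oscillation at most $C\alpha^{t-s}$, where $\alpha=(1-\eta^n)^{1/n}$ and $C=\alpha^{-n}$. Also $\sum_im_t^{(i)}Q_{t:s}(i,j)=m_s^{(j)}$, so $m_s^{(j)}/(2n)$ is a weighted average of column $j$. It follows that
\[
c_{ts}^{ij}:=\frac{Q_{t:s}(i,j)}{m_s^{(j)}}-\frac1{2n}\qquad\text{satisfies}\qquad|c_{ts}^{ij}|\le C\alpha^{t-s}.
\]
Unrolling \eqref{eq:rps} gives
\begin{equation}\label{eq:unroll}
x_t^{(i)}=-\gamma\sum_{s<t}\sum_j\Big(\frac1{2n}+c_{ts}^{ij}\Big)\big(\mu_s^{(j)}+\zeta_s^{(j)}\big).
\end{equation}

\emph{Step 2: a sequence in which only the noise is averaged exactly.} Put
\[
\chi_t^{(i)}=-\gamma\sum_{s<t}\sum_jc_{ts}^{ij}\zeta_s^{(j)},\qquad y_t^{(i)}=x_t^{(i)}-\chi_t^{(i)} .
\]
Then $y_1^{(i)}=0$. By \eqref{eq:unroll} and the row stochasticity of $Q_t$,
\[
y_{t+1}^{(j)}=\sum_iQ_t(j,i)\Big(y_t^{(i)}-\frac{\gamma\mu_t^{(i)}}{m_t^{(i)}}\Big)-\frac\gamma{2n}\sum_i\zeta_t^{(i)} .
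\]
The last term is conditionally centered, and its second moment is at most $\gamma^2\sigma^2/(4n)$. The total mass is $2n$. Applying \eqref{eq:jensen} with $u=y_t$ and telescoping gives
\begin{equation}\label{eq:lead}
\sum_{i,t}\E\langle\mu_t^{(i)},y_t^{(i)}-x^*\rangle\le\frac{nR^2}\gamma+\frac{\gamma T}2\Big(nG^2+\frac{\sigma^2}2\Big)\le R\sqrt{2nT(nG^2+\sigma^2)} .
\end{equation}

\emph{Step 3: the remainder.} Let $\Gamma=\sqrt{G^2+\sigma^2}$. For $s<t$, equation \eqref{eq:unroll} and Minkowski's inequality give
\[
\big(\E\|x_t^{(i)}-x_s^{(i)}\|^2\big)^{1/2}\le\gamma\Gamma\Big(\frac{t-s}2+\frac{2nC}{1-\alpha}\Big)\le\frac{3nC}{1-\alpha}\,\gamma\Gamma\,(t-s).
\]
The function $F_{i,t}$ is fixed in advance, and $x_s^{(i)}$ is determined by the rounds before $s$. So $\E\langle\nabla F_{i,t}(x_s^{(i)}),\zeta_s^{(j)}\rangle=0$, and smoothness gives
\[
\big|\E\langle\mu_t^{(i)},\zeta_s^{(j)}\rangle\big|
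=\big|\E\langle\nabla F_{i,t}(x_t^{(i)})-\nabla F_{i,t}(x_s^{(i)}),\zeta_s^{(j)}\rangle\big|
\le\frac{3nC}{1-\alpha}\,L\sigma\gamma\Gamma\,(t-s).
\]
We have $\sum_{h\ge1}h\alpha^h\le(1-\alpha)^{-2}$. By the choice of $\gamma$, we also have $\sigma\Gamma\gamma^2T\le2nR^2$. Therefore
\[
\sum_{i,t}\E\langle\mu_t^{(i)},\chi_t^{(i)}\rangle\le\frac{3n^3C^2}{(1-\alpha)^3}\,L\sigma\Gamma\gamma^2T\le\frac{6n^4C^2}{(1-\alpha)^3}\,LR^2 .
\]
Adding \eqref{eq:lead} proves (b), with $K_W=6n^4C^2/(1-\alpha)^3$.
\end{proof}

\begin{proof}[Proof of (c)]
One coordinate suffices. First let $f_{i,t}(x)=G\varepsilon_tx$, with independent uniform signs $\varepsilon_t$. Since $x_t^{(i)}$ is independent of $\varepsilon_t$, the regret averaged over the signs is $nGR\,\E|\sum_t\varepsilon_t|$. By Khintchine's inequality this is at least $nGR\sqrt{T/2}$.

Next suppose that $\sigma>0$, and put $\kappa=\sigma/\sqrt{nT}$. For $\varepsilon\in\{-1,1\}$ and standard Gaussian $\xi_e$, let
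\[
f_e(x;\xi_e)=F^\varepsilon(x)+\sigma\xi_ex,\qquad F^\varepsilon(x)=\kappa\big(\sqrt{x^2+R^2}-\varepsilon x/\sqrt2\big).
\]
These losses are admissible once $2\kappa\le G$ and $\kappa\le LR$, which holds for large $T$. The function $F^\varepsilon$ attains its minimum $\kappa R/\sqrt2$ at $\varepsilon R$. At every $x$, the two excess losses are therefore nonnegative and sum to at least $(2-\sqrt2)\kappa R$.

The two laws of all $nT$ realized losses have Kullback--Leibler divergence $nT\kappa^2/\sigma^2=1$. By Pinsker's inequality, their total variation distance is at most $1/\sqrt2$. Hence the regret averaged over $\varepsilon$ is at least
\[
\tfrac12\big(1-1/\sqrt2\big)(2-\sqrt2)\,\kappa R\,nT\ge\tfrac1{12}\,\sigma R\sqrt{nT}.
\]
The larger of the two lower bounds has the required order.
\end{proof}

\end{document}
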